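# The Cost of Safeguarding and of Adaptation in Finding a Balanced Zero of a Function

Claude

*Autonomous unpublished manuscript*

A zero at which a continuous function $f$ changes sign is called $\lambda$-balanced if, of two points on opposite sides of it, the one with the smaller $|f|$ is at most $\lambda$ times as far away as the other. Its multiplicity is arbitrary. We determine the worst-case number of function evaluations in which a deterministic algorithm can enclose such a zero, in terms of the number $t$ used by bisection. For known $\lambda$ it is $t/\log_2(2+1/\lambda)+O(1)$. For $\lambda=1$ and algorithms which, like those of Bus and Dekker, halve the interval in every $w$ steps, it is $t/\log_2\rho_w+O(1)$, where $\rho_w^{-1}+\dots+\rho_w^{-w}=\frac12$. For unknown $\lambda$, an excess of order $\log t$ over the first bound is necessary and sufficient.

Key Words and Phrases: zero finding, multiple zero, bisection, safeguard, lower bound

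## 1. INTRODUCTION

We start from algorithms M and R of Bus and Dekker [3], which improve on those of Dekker [4] and Brent [2]. They converge superlinearly to a simple zero of a smooth function. They also halve the enclosing interval in every four or five steps, so they use at most $4t$ or $5t$ evaluations where bisection uses $t$. On the multiple zeros of $x^n$, the counts in [3] lie between about $2t$ and $4t$.

Two features of [3] suggest asking how far such counts can be reduced. First, the endpoint with the smaller $|f|$ is treated as the better approximation. Second, every test function there with a multiple zero is odd and increasing, so that endpoint really is the nearer one. In Section 2 we define the class $F_\lambda$ of functions for which this holds up to a factor $\lambda$. No smoothness is assumed, and the multiplicity may be infinite.

In Section 3 we present algorithm S. It gains a factor $2+1/\lambda$ per evaluation on $F_\lambda$. A variant which halves the interval in every $w$ steps gains a factor $\rho_w<3$ on $F_1$. With the safeguard of algorithm M, this variant uses about $0.636t$ evaluations on $F_1$, and at most $\lceil t\rceil+4$ on any continuous function with a sign change.

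In Section 4 we present algorithm U, which is not told $\lambda$ and loses only $O(\log t)$ evaluations, for all $\lambda$ at once.

Section 5 contains our main results. We prove that both factors are optimal and that a loss of order $\log t$ cannot be avoided. These bounds hold for deterministic algorithms which may use all earlier function values and may evaluate outside the current interval. Section 6 gives numerical values, and Section 7 our conclusions.

The closest earlier results are the following. Sikorski [9] proved that bisection is optimal in the worst case even for infinitely differentiable functions with a simple zero. Oliveira and Takahashi [7] combine the worst case of bisection with superlinear convergence at simple zeros. Faster minimax rates are known when the slopes lie between given positive bounds; see Gal and Miranker [5] and, for concave functions with derivative information, Wang, Chen, and Xia [11]. Such slope bounds exclude multiple zeros. Methods such as King's [6] are superlinear at finite multiplicity, but only asymptotically.

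Our condition is a one-point form of weak quasisymmetry [10]. Locating a point relative to a midpoint by one comparison is familiar from "hotter or colder" guessing games. The term $\log t$ is analogous to the cost of an unknown parameter in universal coding [8].

## 2. THE PROBLEM

### 2.1 Data

We are given an interval $J_1=[x_0,x_1]$ of length $L$, a continuous $f$ on it with $f(x_0)f(x_1)<0$, and an absolute tolerance $\tau>0$. We write $\log$ for $\log_2$, put $t=\log(L/\tau)$, and assume $t\ge2$.

For $1\le\lambda<\infty$, let $F_\lambda$ consist of those $f$ which have a single zero $z$ and satisfy

$$f(x)f(y)<0,\quad |f(x)|\le|f(y)|\quad\Longrightarrow\quad |x-z|\le\lambda|y-z|. \tag{2.1.1}$$

Let $F_\infty$ consist of all continuous $f$ with $f(x_0)f(x_1)<0$. Throughout,

$$\theta=\frac{\lambda}{1+\lambda},\qquad Q(\sigma)=1+\frac1\sigma,\qquad q=Q(\theta)=2+\frac1\lambda ,$$

with $\theta=1$ for $\lambda=\infty$. The conclusion of (2.1.1) is equivalent to $|x-z|\le\theta|x-y|$.

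For example, let $\psi$ be continuous, odd, and strictly increasing. Then $\psi(x-z)$ belongs to $F_1$, which covers test groups III and IV of [3]. More generally, $\psi(g(x))$ belongs to $F_\lambda$ if $g$ is continuous and $1\le g(x)/(x-z)\le\lambda$ for $x\ne z$.

### 2.2 Results

An algorithm must deliver $x,y\in J_1$ with

$$f(x)f(y)\le0,\qquad |f(x)|\le|f(y)|,\qquad |x-y|\le2\tau. \tag{2.2.1}$$

It evaluates $f$ at $x_0,x_1$ and then at points $x_2,x_3,\ldots$ of $J_1$. Each point may depend in any deterministic way on $\tau$ and on the earlier points and values. Arithmetic is exact. The evaluations after the first two are called *steps*, and $N$ denotes the total number of evaluations.

### 2.3 Additional Definitions and Remarks

2.3.1 Let $J_i$ be a shortest interval with endpoints $x,y\in\{x_0,\dots,x_i\}$ satisfying $f(x)f(y)\le0$. Our algorithms stop as soon as $|J_i|\le2\tau$, in particular at an exact zero, and deliver the endpoints of $J_i$.

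2.3.2 An algorithm is *$w$-safeguarded* if $|J_{i+w}|\le\frac12|J_i|$ whenever $x_{i+w}$ is evaluated. Algorithms M and R have this property with $w=4$ and $w=5$, respectively.

2.3.3 Name the endpoints $b,c$ of the current interval so that $|f(b)|\le|f(c)|$. A *sweep* with fractions $0=p_0<p_1<\cdots$ evaluates $f$ at $b+p_j(c-b)$ for $j=1,2,\ldots$, until the sign differs from that of $f(b)$. If this happens at its $j$th step, the new interval has length $(p_j-p_{j-1})|c-b|$. For $f\in F_\lambda$, a sweep can pass $p_j$ without a sign change only if $p_j<\theta$.

## 3. ALGORITHM S

### 3.1 Definition

The parameters $\theta,\rho,w$ satisfy $\sum_{j=1}^{w}\rho^{-j}=\theta$. We use two choices:

(a) $1\le\lambda<\infty$, $w=\infty$, and $\rho=q$;

(b) $\lambda=1$, $w$ a positive integer, and $\rho=\rho_w\in[2,3)$ defined by $\sum_{j=1}^w\rho_w^{-j}=\frac12$.

Algorithm S performs successive sweeps with

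$$p_j=\begin{cases}\theta&\text{if }(\theta-p_{j-1})|c-b|\le2\tau,\\ p_{j-1}+\rho^{-j}&\text{otherwise.}\end{cases} \tag{3.1.1}$$

If a step with $p_j=\theta$ gives no sign change, all remaining steps are bisections.

### 3.2 Properties

3.2.1 THEOREM. *For either choice and $f\in F_\lambda$, algorithm S satisfies*

$$N\le\lceil\log_\rho(\theta L/2\tau)\rceil+3 .$$

*With choice (b), it is $w$-safeguarded and satisfies $N\le\lceil t\rceil+w$ for every $f\in F_\infty$.*

PROOF. For $f\in F_\lambda$ the switch to bisection never occurs, by 2.3.3. A sweep which starts after $k$ steps has $|c-b|=L\rho^{-k}$, and $\theta-p_j\le\theta\rho^{-j}$. After $n=k+j$ steps we therefore have $(\theta-p_j)|c-b|\le\theta L\rho^{-n}$. Once this is at most $2\tau$, the next step is the last.

Now take choice (b) and $f\in F_\infty$. Every sweep ends or causes the switch within $w$ steps. Since $\rho\ge2$, the length after $n$ steps is at most $L2^{-(n-w+1)}$. This gives $N\le\lceil t\rceil+w$.

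To verify the safeguard, consider the $w$ steps following the $k$th step of a sweep, where $0\le k<w$. Scale so that $|c-b|=1$; the initial length is then $1-p_k$. If the sweep ends with a sign change, the length becomes at most $\frac12-p_k\le\frac12(1-p_k)$. Otherwise it becomes $\frac12$. This suffices for $k=0$, and for $k>0$ the $w$ steps include a bisection. $\square$

## 4. ALGORITHM U

### 4.1 Definition

Algorithm U keeps a counter $i$ and a lower estimate $\sigma$ of $\theta$. Initially $i=1$ and $\sigma=\frac12$. It performs successive sweeps, defined by

$$\sigma_{j-1}=\max(\sigma,p_{j-1}),\qquad s_j=\Bigl(1+\frac{17}{i}\Bigr)\frac{Q(\sigma)^i}{Q(\sigma_{j-1})^{i+j}},\qquad p_j=\min(1,p_{j-1}+s_j). \tag{4.1.1}$$

A step with $p_j=1$ repeats the evaluation at $c$ and ends the sweep. When a sweep ends at its $j$th step, $(i,\sigma)$ is replaced by $(i+j,\sigma_{j-1})$.

### 4.2 Properties

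4.2.1 THEOREM. *There is an absolute constant $C$ such that, for all $1\le\lambda\le\infty$ and $f\in F_\lambda$, algorithm U satisfies*

$$N\le t/\log(2+1/\lambda)+20\log t+C .$$

PROOF. By 2.3.3 we always have $\sigma\le\theta$. By (4.1.1), a sweep multiplies $|c-b|\,Q(\sigma)^i$ by at most $1+17/i\le(1+1/i)^{17}$. Hence, at the start of each sweep,

$$|c-b|\,q^i\le|c-b|\,Q(\sigma)^i\le3Li^{17}. \tag{4.2.1}$$

We next show that a sweep has at most $1+3\log i$ steps. There are two cases.

(A) $i\le8$. Then $s_1>1$, and there is one step.

(B) $i\ge9$. Put $\bar q=Q(\sigma)\in[2,3]$. The derivative of $\ln Q$ is at most $-\frac12$ on $[\frac12,1]$, so

$$s_j\ge(1+17/i)\,\bar q^{-j}\exp\bigl(i(\sigma_{j-1}-\sigma)/2\bigr).$$

Let $m$ be the least integer with $\bar q^{-m}\le1/i$. Then $\bar q^{-m}>1/(3i)$ and $m<1+\log i$. If the sweep continues beyond step $m$, then

$$p_m\ge(1+17/i)(1-1/i)\sigma\ge\sigma+7/i .$$

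Moreover, $p_{m+k}\ge\sigma+(7+3k)/i$ implies

$$s_{m+k+1}\ge\frac{e^{(7+3k)/2}}{3^{k+2}\,i}\ge\frac3i\,2^{k/2}.$$

By induction, both inequalities hold for every $k\ge0$ as long as the sweep continues. For $k=\lceil2\log(i/3)\rceil$ the last expression is at least 1. So the sweep has at most $m+k+1<3\log i$ steps.

Every sweep starts with $|c-b|>2\tau$. Thus (4.2.1) gives $i\log q<t+1+17\log i$. Since $\log q\ge1$, we have $i=O(t)$, and then $i\le t/\log q+17\log t+O(1)$. For the last sweep, $N\le i+2+3\log i$. $\square$

*Remark.* Superlinear convergence can be retained. Let E be an enclosing method whose interval after $m$ steps has length $O(\exp(-\gamma p^m))$ on some class of functions, where $p>1$ is fixed and $\gamma>0$ may depend on $f$. For smooth functions with a simple zero, see [1].

Choose $A$ with $A\log p>1$, and run U and E separately. Let E choose $x_{n+1}$ if it has made fewer than $A\log n$ steps, or if its interval has length at most $L3^{-n}$. In the second event, restart U from that interval with $i=n+1$ and $\sigma=\frac12$.

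A restart preserves (4.2.1), and the count kept by U lags behind $n$ by $O(\log n)$. So Theorem 4.2.1 holds with larger constants. On the class in question, the second event occurs for all large $n$ in the nonterminating process. All late steps are therefore those of E.

## 5. LOWER BOUNDS

### 5.1 Definitions

We choose the function values one at a time, as the algorithm asks for them. We may assume that no point is asked twice. In this section $\lambda<\infty$.

5.1.1 A *position* is a finite set of points, containing $x_0$ and $x_1$, with assigned nonzero values of $f$. The values increase with the argument and have distinct moduli. Points with negative values, including $x_0$, are *left points*. The others, including $x_1$, are *right points*. We write $x\prec y$ if $|f(x)|<|f(y)|$. To answer at a new point, it suffices to choose its sign and its place in this ranking, consistently with monotonicity.

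5.1.2 For $a<y$ put

$$\alpha(a,y)=\theta a+(1-\theta)y,\qquad \beta(a,y)=(1-\theta)a+\theta y .$$

Both increase in each argument, and $\alpha\le\beta$. A nonempty open interval $Z=(l,r)$ is *admissible* if, for every $z\in Z$, left point $a$, and right point $y$,

$$a<z<y,\qquad a\prec y\Rightarrow z<\beta(a,y),\qquad y\prec a\Rightarrow z>\alpha(a,y). \tag{5.1.1}$$

The two implications express (2.1.1) with strict inequality. We write $u=r-l$.

5.1.3 A *link* is a pair of points of the same sign which are consecutive in the ranking. Its length is the distance between them. Short links help the algorithm, because a later value can be compared with both ends of each link, and so cut $Z$ into many pieces. We account for this by the quantity

$$W=u\prod_{\text{links}}\phi(\theta g/u),\qquad \phi(s)=\min\Bigl(1,\frac{1+s}2\Bigr), \tag{5.1.2}$$

where $g$ is the length of the link. Clearly $W\le u$. The product does not decrease when $u$ decreases or a link disappears.

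We begin with $f(x_0)=-1$, $f(x_1)=2$, and $Z=(x_0,x_0+\theta L)$, so that $W=\theta L$. Primes denote quantities after a step.

### 5.2 Auxiliary Properties

5.2.1 LEMMA. *Every point $z$ of an admissible interval is the zero of a strictly increasing $f\in F_\lambda$ taking the assigned values.*

PROOF. Let $h_1<h_2<\cdots$ be the assigned moduli, and let $d_j$ be the distance from $z$ to the point with modulus $h_j$. Put $(c_j^-,c_j^+)=(1,1/\lambda)$ for a left point and $(1/\lambda,1)$ for a right point. Define

$$D^\pm(0)=0,\qquad D^\pm(h_i)=\max_{j\le i}\,(1+\epsilon)^{i-j}c_j^\pm d_j ,$$

and interpolate linearly. For $\epsilon>0$ both functions increase strictly, and $D^+/\lambda\le D^-\le\lambda D^+$. For small $\epsilon$, monotonicity and (5.1.1) give $D^-(h_i)=d_i$ at left points and $D^+(h_i)=d_i$ at right points. Hence $f(z\pm D^\pm(h))=\pm h$ defines a function on $J_1$ with the assigned values. If $h\le h'$, then $D^\pm(h)\le\lambda D^\mp(h')$, which is (2.1.1). $\square$

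5.2.2 Suppose that an algorithm is correct on $F_\lambda$, and that we can answer $n$ steps so that $W>2\tau$. If the algorithm stops earlier, we continue it by bisections of $J_i$. Then $N>n+2$ for some $f\in F_\lambda$. Indeed, the functions of Lemma 5.2.1 all give the same answers, and no single pair satisfies (2.2.1) for all of them.

5.2.3 LEMMA. *A step at $x\notin Z$ can be answered so that $W'\ge W/2$.*

PROOF. By symmetry let $x\ge r$, and make $x$ a right point. Let $y^-<x<y^+$ be its neighbors among the right points. If $y^-$ does not exist, conditions involving it are omitted. Let $a_1>\dots>a_m$ be the left points with $y^-\prec a_i\prec y^+$. Put $\alpha_i=\alpha(a_i,x)$, $\beta_i=\beta(a_i,x)$, $\beta_0=\infty$, and $\alpha_{m+1}=-\infty$.

For $0\le i\le m$, *place $i$* ranks $x$ between $y^-$ and $y^+$, after $a_1,\dots,a_i$ and before $a_{i+1},\dots,a_m$. For any other left point, (5.1.1) with $x$ follows from (5.1.1) with $y^-$ or $y^+$. Hence $Z\cap(\alpha_{i+1},\beta_i)$, if nonempty, is admissible for place $i$.

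(A) $m=0$. We keep $Z$. Either one link is added, or one link is divided into two. The result follows from $\phi\ge\frac12$ and $\phi(s)\phi(s')\ge\frac12\phi(s+s')$.

(B) $m\ge1$. The only possible new links are $(y^-,x)$ for place 0 and $(x,y^+)$ for place $m$. From $\alpha(a_1,y^-)\le l$, $\beta(a_m,y^+)\ge r$, and $\theta\ge\frac12$ we obtain

$$\theta(x-y^-)\ge\alpha_1-l,\qquad \theta(y^+-x)\ge r-\beta_m. \tag{5.2.1}$$

(B.1) $\alpha_1\le l+u/2$ or $\beta_m\ge l+u/2$. Choose place 0 or place $m$, respectively, with the admissible interval found above. Then $u'\ge u/2$. By (5.2.1), a new link of length $g$ satisfies $u'+\theta g\ge u$. Therefore $u'\phi(\theta g/u')\ge u/2$, as required.

(B.2) Neither inequality holds. By (5.2.1), any new link has $\theta g>u/2$. The points $\alpha_i$ cut $Z$ into pieces, each admissible for some place. Choose a longest piece, shortened to length $u/2$ if it is longer. A new link then contributes the factor 1. If $u'=u/2$, we are done.

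Otherwise put $\mu=u/u'>2$. Every piece except the two outer ones has length $\theta(a_i-a_{i+1})=s_iu'$, where $a_i,a_{i+1}$ form an old link. We have $s_i\le1$ and $\sum s_i\ge\mu-2$. The factor of such a link changes from $\phi(s_i/\mu)$ to at least $\phi(s_i)$. Thus

$$\frac{W'}{W}\ge\frac1\mu\prod_i\frac{1+s_i}{1+s_i/\mu}.$$

Each factor increases with $s_i$, so we may decrease the $s_i$ until their sum is $\mu-2$. Then $\mu\ge2+s_i$, and the $i$th factor is at least $1+s_i/2$. The product is therefore at least $1+\frac12\sum s_i=\mu/2$. $\square$

In the next two lemmas we suppose that the first point $a$ of the ranking is a left point. The other case is the mirror image.

5.2.4 LEMMA. *Let $x\in Z$ and $\xi=(r-x)/u$, and rank $x$ first. Making $x$ a right point (a crossing answer) allows $W'\ge\theta(1-\xi)W$. Making $x$ a left point (a noncrossing answer) allows $Z'=(x,r)$ and $W'\ge H(\xi)W$, where*

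$$H(\xi)=\min\bigl(\xi,\tfrac12(\theta+(1-\theta)\xi)\bigr).$$

PROOF. For a crossing answer, $Z'=(x-\theta(x-l),x)$ is admissible, since every left point is at most $l$. No link is created.

For a noncrossing answer, every right point $y$ satisfies $\beta(x,y)>\beta(a,y)\ge r$. So $(x,r)$ is admissible. The only new link is $(a,x)$, of length at least $(1-\xi)u$. Substitution in (5.1.2) gives both bounds. $\square$

The function $H$ is nondecreasing in $\xi$ and in $\theta$. Put $\nu=(1-\theta)/2$. If $0\le\xi_0\le1/q$ and $\xi\ge\xi_0$, then $\theta\ge(1+\theta)\xi_0$, and hence

$$H(\xi)\ge(1-\nu)\xi_0+\nu\xi\ge\xi_0^{1-\nu}\xi^{\nu}\ge\xi_0. \tag{5.2.2}$$

Now let $1<\rho\le q$ and let $w$ be a positive integer. Define $\eta\ge0$ by $\rho=Q(\theta(1+\eta))$, and put

$$e_j=1-\frac1\theta\sum_{k=1}^j\rho^{-k}=\rho^{-j}-\eta(1-\rho^{-j}). \tag{5.2.3}$$

Assume that

$$e_{j-1}\ge2\rho^{-j}\qquad(1\le j\le w). \tag{5.2.4}$$

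A *$(\rho,w)$-run* answers at most $w$ steps, as follows. At its $j$th step, if $x\in Z$ and $\xi>e_j/e_{j-1}$, it gives the noncrossing answer. Otherwise it gives the crossing answer if $x\in Z$, or the answer of Lemma 5.2.3 if $x\notin Z$, and *breaks off*. A run of $w$ noncrossing answers is *complete*.

5.2.5 LEMMA. *Let a run start with $W=W_0$. After $j$ noncrossing answers, $W\ge e_jW_0$. If it breaks off at its $j$th step, then $W\ge\rho^{-j}W_0$.*

PROOF. By (5.2.3) and (5.2.4), $0\le e_j\le\rho^{-j}=\theta(e_{j-1}-e_j)$. Thus $0\le e_j/e_{j-1}\le1/q$, and the first assertion follows from (5.2.2). A crossing answer at step $j$ leaves $W\ge\theta(e_{j-1}-e_j)W_0=\rho^{-j}W_0$. A step outside $Z$ leaves $W\ge e_{j-1}W_0/2\ge\rho^{-j}W_0$. $\square$

### 5.3 Main Theorems

5.3.1 THEOREM. *Every algorithm which is correct on $F_\lambda$, $1\le\lambda<\infty$, needs*

$$N\ge\lceil\log_q(\theta L/2\tau)\rceil+2$$

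*evaluations for some $f\in F_\lambda$. Thus algorithm S with choice (a) is optimal to within one evaluation.*

PROOF. For $\rho=q$ and $w=1$, condition (5.2.4) holds and $e_1=1/q$. By Lemma 5.2.5, a $(q,1)$-run gives $W'\ge W/q$, whether or not it is complete. After $n$ such runs, $W\ge\theta Lq^{-n}$. Apply 5.2.2. $\square$

5.3.2 THEOREM. *Every algorithm which is correct and $w$-safeguarded on $F_1$ needs*

$$N\ge\lceil\log_{\rho_w}(L/2\tau)\rceil+1$$

*evaluations for some $f\in F_1$. Thus algorithm S with choice (b) is optimal among these algorithms to within two evaluations.*

PROOF. Here $\theta=\frac12$. For $\rho=\rho_w$ we have $e_{j-1}=2\sum_{k=j}^w\rho^{-k}$, so (5.2.4) holds. We answer by successive $(\rho,w)$-runs.

No run is complete. At the start of a run, $Z$ lies in the open half of $J_i$ adjacent to the first point of the ranking. So $w$ noncrossing answers would give $|J_{i+w}|>\frac12|J_i|$. If all these steps belong to the algorithm, this contradicts the safeguard, by Lemma 5.2.1. If one is a bisection added in 5.2.2, it lies outside the current $Z$ and breaks off the run.

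Hence $W\ge\frac12L\rho^{-n}$ if step $n$ ends a run. Within a run we use $e_j\ge2\rho^{-j-1}$ for $j<w$. In both cases $W\ge L\rho^{-n-1}$, and 5.2.2 applies. $\square$

5.3.3 THEOREM. *Let $1\le\lambda_0<\lambda_1<\infty$. There are constants $\gamma>0$ and $t_0$, depending only on $\lambda_0$ and $\lambda_1$, with the following property. For $t\ge t_0$, every algorithm which is correct on $F_{\lambda_1}$ needs*

$$N\ge t/\log(2+1/\lambda)+\gamma\log t$$

*evaluations for some $\lambda\in[\lambda_0,\lambda_1]$ and some $f\in F_\lambda$.*

PROOF. Let $\theta_0,\theta_1$ correspond to $\lambda_0,\lambda_1$. We start with $\theta=\theta_0$ and occasionally increase $\theta$. After $n$ steps, put $G=W\,Q(\theta)^n$, using the current $\theta$. A $(q,1)$-run does not decrease $G$. We show that $G$ can be increased by a fixed factor each time $n$ doubles. We shall use

$$1+\frac\delta3\le\frac{Q(\theta)}{Q(\theta(1+\delta))}=1+\frac{\delta}{1+\theta+\theta\delta}\le1+\delta\qquad(0\le\delta\le1). \tag{5.3.1}$$

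Put $K=4^{2/(1-\theta_1)}$ and $\kappa=(Q(\theta_1)-2)/6\le\frac16$. Choose an integer $T_0\ge2$ such that $\exp(1/(2T_0))\le\theta_1/\theta_0$ and $\log(12KT)\le T/2$ for all $T\ge T_0$. The first $T_0$ steps are answered by $(q,1)$-runs.

For $T=T_0,2T_0,4T_0,\ldots$, *phase $T$* consists of steps $T+1,\dots,2T$. In this phase $\theta$ will be multiplied by at most $1+1/(4T)$. Hence it never exceeds $\theta_1$.

At the start of the phase, let $w$ be the least integer with $\epsilon=Kq^{-w}\le1/(4T)$. Then $\epsilon>1/(12T)$ and $w\le T/2$. Put $\eta=\kappa q^{-w}$ and $\rho=Q(\theta(1+\eta))$. By (5.2.3), $e_j\ge(1-\kappa)\rho^{-j}$ for $j\le w$. By (5.3.1),

$$(1-\kappa)\rho\ge(1-\kappa)^2q\ge q-6\kappa\ge2 .$$

So (5.2.4) holds, and $e_w\ge\frac12q^{-w}$.

We perform $(\rho,w)$-runs until one is complete or fewer than $w$ steps of the phase remain. The remaining steps are answered by $(q,1)$-runs with the current $\theta$. There are two cases.

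(A) No $(\rho,w)$-run is complete. These runs then cover at least $T/2$ steps. By Lemma 5.2.5 and (5.3.1), the phase multiplies $G$ by at least

$$(q/\rho)^{T/2}\ge1+\eta T/6\ge1+\kappa/(72K).$$

(B) Some $(\rho,w)$-run is complete. Let it start with $Z=(l,r)$, length $u$, and $W=W_0$. By symmetry, let the first point $a$ of the ranking be a left point. Put $\hat\theta=\theta(1+\epsilon)$.

We claim that $\hat Z=(l,r+\epsilon u)$ was admissible for $\hat\theta$ at the start of the run. Increasing $\theta$ lowers every $\alpha$. If a left point $a'$ precedes a right point $y$, then $\theta(y-a')\ge u$ by (5.1.1), so $\beta(a',y)$ rises by at least $\epsilon u$. Finally, every right point $y$ lies beyond $\hat Z$, since $a\prec y$ and the new $\beta(a,y)$ is still less than $y$. This proves the claim. The ratios $\theta g/u$ are unchanged, so $\hat Z$ has $W=(1+\epsilon)W_0$.

Now apply Lemma 5.2.4 to the same $w$ answers, using $\hat\theta$ and $\hat Z$. Every interval is longer by $\epsilon u$ than before. The ratios $\hat\xi_j$ of successive lengths therefore satisfy

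$$\hat\xi_j\ge\frac{e_j}{e_{j-1}},\qquad \prod_{j=1}^w\hat\xi_j\ge\frac{\epsilon}{1+\epsilon}\ge\tfrac12Kq^{-w}.$$

We use the monotonicity of $H$ in $\theta$, and then (5.2.2) with $\nu=(1-\theta)/2$. At the end of the run,

$$W\ge W_0\,e_w^{1-\nu}\bigl(\tfrac12Kq^{-w}\bigr)^\nu\ge\tfrac12K^\nu q^{-w}W_0\ge2q^{-w}W_0 .$$

We adopt $\hat\theta$ and the longer interval. By (5.3.1), replacing $q^n$ by $Q(\hat\theta)^n$ loses at most a factor $(1+\epsilon)^{2T}\le e^{1/2}$. The other runs of the phase do not decrease $G$. So the phase multiplies $G$ by at least $2e^{-1/2}>1+\kappa/(72K)$.

We carry out all phases with $2T\le t/2$; there are $\log t-O(1)$ of them. Afterwards we keep $\theta$ fixed and use $(q,1)$-runs. Let $\lambda$ correspond to this final $\theta$. For some $\gamma'>0$ and all large $t$, we then have $W\ge Lt^{\gamma'}q^{-n}$ for every $n\ge t/2$. This exceeds $2\tau$ for

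$$n=\lfloor(t+\gamma'\log t-2)/\log q\rfloor ,$$

which is at least $t/2$ for large $t$. Since $\log q<2$, paragraph 5.2.2 gives the theorem with $\gamma=\gamma'/2$. $\square$

## 6. NUMERICAL VALUES

Table I gives the optimal coefficient of $t$ on $F_1$, according to Theorems 3.2.1, 5.3.1, and 5.3.2.

Table I. The Cost of Halving in Every $w$ Steps

| $w$ | 1 | 2 | 3 | 4 | 5 | no safeguard |
|---|---|---|---|---|---|---|
| factor per step | 2 | 2.732 | 2.920 | 2.974 | 2.992 | 3 |
| coefficient of $t$ | 1 | 0.690 | 0.647 | 0.636 | 0.633 | 0.631 |

Table II concerns group III of [3]: $f(x)=x^n$ on $[-1,10]$, for $n=3,5,7,9,19,25$, with $\tau=10^{-14}$. The first three entries are the ranges reported there. The last is the bound of Theorem 3.2.1 in exact arithmetic, and is not a measurement.

Table II. Numbers of Function Evaluations

| M | R | Brent | bisection | S with $w=4$ |
|---|---|---|---|---|
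| 149–179 | 91–206 | 122–147 | 51 | at most 34 |

The bound 34 holds throughout $F_1$ for this interval and tolerance. By Theorem 5.3.1, no algorithm can guarantee fewer than 33 on that class. Particular members, such as $x^n$, can of course be solved faster by exploiting their form.

## 7. CONCLUSIONS

At a $\lambda$-balanced zero of unrestricted multiplicity, one evaluation is worth a factor $2+1/\lambda$ in the worst case. Signs and comparisons of the two endpoint values achieve this factor. Interpolation, unlimited memory, and evaluations outside the current interval cannot improve it.

For $\lambda=1$, a safeguard of the kind used by Bus and Dekker necessarily raises the coefficient of $t$. For their choices $w=4$ and $w=5$, the increase is less than one percent. The large counts of algorithms M and R at multiple zeros are therefore not forced by their guarantee.

Ignorance of $\lambda$ leaves the coefficient of $t$ unchanged, but costs of the order of $\log t$ evaluations. We have not determined the best constant in this term, and the constant of algorithm U is too large for ordinary tolerances. The exact cost of the safeguard for $\lambda>1$ also remains open.
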